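\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\eps}{\varepsilon}

\title{Minimum Synthesis Time for Low-Rate Codes Correcting a Constant Fraction of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In array-based DNA synthesis, all strands are subsequences of one reference sequence, and the length of that sequence is the synthesis time. For single-deletion correcting codes of fixed rate, the minimum time is known up to a constant, and the alternating reference attains it. We study $q$-ary codes of length $n$ that correct $\delta n$ deletions. Suppose that $q\geq4$ and $0<\delta<1-1/\lfloor q/2\rfloor$, or that $q=3$ and $0<\delta<1/3$. We prove that the minimum synthesis time is $(1+o(1))n/(1-\delta)$ for every code size that tends to infinity subexponentially, and that every larger coefficient permits a positive rate. For DNA, this covers all $\delta<1/2$, and the alternating reference achieves the limit. We then study the excess time needed for a small fixed rate $R$. Every fixed periodic reference needs an excess of $\Omega(n/\ln^4(1/R))$. For $q\geq4$, references built from synchronization strings need only $O(R^{1/3}n)$ in an explicit range of $\delta$, which is $\delta<1/4$ for DNA. In this range, the alternating reference therefore wastes a linear number of cycles at every sufficiently small positive rate. For $q\geq4$ and sufficiently small $\delta$, we show that the optimal excess is $R^{1/2+o(1)}n$ as $R\to0$.
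\end{abstract}

\section{Introduction}
Writing is the expensive step in DNA data storage. An array synthesizer offers nucleotides one at a time, in the order given by a reference sequence, and each strand either accepts or skips the offer. The strands that it can produce are the subsequences of the reference. Synthesis also makes errors, among which deletions are the most common \cite{Chrisnata}. A basic question is how short the reference can be when the strands must form a deletion correcting code.

Without errors, the best reference is the alternating sequence $01\cdots(q-1)01\cdots$, since it has the most subsequences of each length \cite{HR,Lenz}. It has also been studied for random strands, with and without a homopolymer constraint \cite{Makarychev,Elishco}. Chrisnata et al.\ \cite{Chrisnata} constructed deletion correcting codes for this reference. Li et al.\ \cite{LYG} posed the problem of minimizing the synthesis time over all references and all codes of a prescribed size. For $q\geq3$ and a fixed rate in $(0,1)$, they determined the time needed to correct one deletion up to $O(1)$ cycles. The alternating reference attains their bound.

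A separate line of work treats a constant fraction $\delta$ of deletions, with no limit on synthesis time. Bukh and Ma \cite{BM} showed that periodic sequences with very different periods have short common subsequences. From such sequences, Bukh et al.\ \cite{BGH} built codes of positive rate for all $\delta<1-2/(q+\sqrt q)$. Guruswami et al.\ \cite{GHL} proved that positive rate is impossible for $\delta$ close to $1-1/q$, and Hamai \cite{Hamai} showed that the binary threshold is $\sqrt2-1$.

In this paper, we consider the synthesis problem for a constant fraction of deletions. A deletion rate per nucleotide leads naturally to this regime. Johnson's argument for constant-weight codes \cite{Johnson} shows that a large code needs at least about $n/(1-\delta)$ cycles. That argument counts only the symbols that two strands receive in the same cycle. A common subsequence may also pair symbols from different cycles, so equality requires that no such realignment helps appreciably. Our main results are as follows.

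\begin{enumerate}
\item[(i)] Let $\delta_3=1/3$ and $\delta_q=1-1/\lfloor q/2\rfloor$ for $q\geq4$. For $q\geq3$ and $0<\delta<\delta_q$, the infimum of the synthesis time per symbol over codes of positive rate is exactly $1/(1-\delta)$. For codes whose size tends to infinity and is $o(\ln n)$, the same coefficient is optimal for all $q\geq2$ and $0<\delta<1-1/q$.

\item[(ii)] For every fixed periodic reference and every $\delta\in(0,1)$, a small rate $R$ costs $\Omega(n/\ln^4(1/R))$ cycles beyond $n/(1-\delta)$.

\item[(iii)] For $q\geq4$, other references reduce this excess to $O(R^{1/3}n)$. This holds for $\delta<1/4$ when $q=4$, and for $\delta<1-O(q^{-1/2})$ in general. For sufficiently small $\delta$, the optimal excess is $R^{1/2+o(1)}n$.
\end{enumerate}

We know of no earlier determination of the leading term for a fixed $\delta>0$. Results (ii) and (iii) show that the optimality of the alternating reference for one deletion does not extend to a constant fraction of deletions.

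Several ingredients come from earlier work. The construction for (i) uses the separated scales of \cite{BM}, and it follows \cite{BGH} in concatenating codes and in ordering two families of scales oppositely. The new step is to choose the sequences so that their alignment inside the reference is asymptotically a longest one. The proof of (ii) looks for a scale at which many codewords oscillate, as do \cite{BM,GHL}. Result (iii) uses synchronization strings \cite{HS,Cheng}. Strings of this kind were used in \cite{Iso} to embed the Hamming metric into the edit metric.

Section \ref{sec:pre} defines the problem and collects the tools. Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them. Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Write $\Sigma_q=\{0,\ldots,q-1\}$, $[n]=\{1,\ldots,n\}$, and $x_+=\max(x,0)$. The set of length-$n$ subsequences of $\cS$ is $\Sub_n(\cS)$, and $\A_q$ is the infinite alternating sequence over $\Sigma_q$.

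A \emph{matching} between $\bm x$ and $\bm y$ is a list of pairs $(i,j)$ with $x_i=y_j$ that is strictly increasing in both coordinates. Its largest possible size is $\LCS(\bm x,\bm y)$. A code $\C\subseteq\Sigma_q^n$ corrects $\lfloor\delta n\rfloor$ deletions if and only if $\LCS(\bm x,\bm y)<(1-\delta)n$ for all distinct $\bm x,\bm y\in\C$. We call such a code a \emph{$\delta$-code}.

The parameters $q$, $\delta$, and $R$ are fixed as $n\to\infty$. Subscripts in $O(\cdot)$ list the parameters on which the constant depends.

\subsection{Problem Formulation}
\begin{definition}
For a reference $\cS$ over $\Sigma_q$, let $\tau_{\cS}^\delta(n,M)$ be the least $T$ such that $\Sub_n(s_1\cdots s_T)$ contains a $\delta$-code of size $M$. It is $+\infty$ if there is no such $T$. The \emph{minimum synthesis time} is
\[
\tau_q^\delta(n,M)\triangleq\min_{\cS}\tau_{\cS}^\delta(n,M).
\]
For a rate $R>0$, the \emph{excess} is
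\[
e_q(n,R,\delta)\triangleq\frac{\tau_q^\delta(n,\lceil q^{Rn}\rceil)}{n}-\frac1{1-\delta}.
\]
We define $e_{\cS}(n,R,\delta)$ from $\tau_{\cS}^\delta$ in the same way.
\end{definition}

\subsection{Tools and Basic Results}

\subsubsection{The Johnson Bound}
For each codeword, fix the $n$ cycles in which it is synthesized. In a $\delta$-code, any two of these sets share fewer than $(1-\delta)n$ cycles.

\begin{lemma}\label{lem:johnson}
We have $\tau_q^\delta(n,M)\geq n/(1-\delta+1/M)$.
\end{lemma}
\begin{proof}
Suppose that cycle $i\in[T]$ is used by $d_i$ codewords. Then $\sum_id_i=Mn$, and
\[
\frac{M^2n^2}{T}\leq\sum_id_i^2\leq Mn+M^2(1-\delta)n.\qedhere
\]
\end{proof}

Two independent sets of cycles of density $\rho$ overlap in density $\rho^2$. The next lemma shows that it suffices to reach this value for the longest common subsequence.

\begin{lemma}\label{lem:trim}
Fix $0<\rho_0<1-\delta$ and $C\geq1$. Let $\eps>0$ be sufficiently small in terms of $\delta,\rho_0,C$, and put $\rho=1-\delta-3C\eps/\rho_0\geq\rho_0$. Fix a positive integer $B$. For sufficiently large $n$, let $T$ be the least multiple of $B$ with $(\rho-C\eps)T\geq n$. Then
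\[
n\leq T\leq\Bigl(\frac1{1-\delta}+O_{C,\rho_0}(\eps)\Bigr)n.
\]
Suppose that a reference $\cS$ of length $T$ has $M$ subsequences of length at least $(\rho-C\eps)T$, any two of which have $\LCS$ at most $(\rho^2+C\eps)T$. Then $\tau^\delta_{\cS}(n,M)\leq T$.
\end{lemma}
\begin{proof}
The bounds on $T$ follow from its definition. Since $(1-\delta)(\rho-C\eps)\geq\rho^2+2C\eps$, we have
\begin{equation}\label{eq:trim}
(1-\delta)n\geq(\rho^2+2C\eps)T-B.
\end{equation}
For large $n$, the right side exceeds $(\rho^2+C\eps)T$. Hence the length-$n$ prefixes of the $M$ subsequences form a $\delta$-code.
\end{proof}

\subsubsection{Matchings of Concatenated Sequences}
Let two sequences each consist of $N$ blocks of length at most $B$, and fix a matching between them. The \emph{group} $(i,j)$ consists of the pairs that join block $i$ of the first sequence to block $j$ of the second. We consider only nonempty groups. Their indices form a chain in $[N]^2$, so there are at most $2N$ of them.

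\begin{lemma}\label{lem:konig}
Let $\mathcal G$ be a family of groups. Suppose that every subfamily whose indices increase strictly in both coordinates has at most $\nu$ members. Then the groups in $\mathcal G$ contain at most $\nu B$ pairs in total.
\end{lemma}
\begin{proof}
Regard $\mathcal G$ as the edge set of a bipartite graph on the blocks. Disjoint edges increase strictly in both coordinates. By K\H onig's theorem, at most $\nu$ blocks cover all edges. Each block meets at most $B$ pairs.
\end{proof}

\subsubsection{Synchronization Strings and Spherical Codes}
Call a sequence $\bm z$ \emph{$\eta$-rigid} if the following holds for every interval $I$ of positions: every matching of $\bm z_I$ with itself has at most $\eta|I|$ pairs $(i,j)$ with $i\neq j$. An $\eta$-synchronization string is $\eta$-rigid, and its adjacent symbols are distinct \cite{HS}. The known existence theorems therefore give the following lemma.

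\begin{lemma}\label{lem:sync}
\begin{enumerate}
\item[(i)] \cite{HS} For every $\eta\in(0,1)$, there is a $K$ such that $\eta$-rigid sequences of every length exist over $[K]$.
\item[(ii)] \cite{Cheng} For some $\eta_0<1$, there are $\eta_0$-rigid sequences of every length over $\Sigma_4$ whose adjacent symbols are distinct.
\end{enumerate}
\end{lemma}

We also use the Kabatiansky--Levenshtein bound for angles close to $\pi/2$.

\begin{lemma}[\cite{KL}]\label{lem:kl}
There is an absolute constant $C$ with the following property. For fixed $\sigma\in(0,1/2)$ and sufficiently large $T$, any $M$ unit vectors in $\mathbb R^T$ with pairwise inner products at most $\sigma$ satisfy $\ln M\leq C\sigma^2\ln(1/\sigma)\,T$.
\end{lemma}

\section{Main Results}\label{sec:main}
In this section, the positive constants $c$, $C$, and $R_0$ depend only on $q$ and $\delta$, and on the period when there is one. Each bound on the excess holds for every fixed $R\in(0,R_0)$ and all sufficiently large $n$.

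\subsection{Codes of Vanishing Rate}
Recall that $\delta_3=1/3$ and $\delta_q=1-1/\lfloor q/2\rfloor$ for $q\geq4$.

\begin{theorem}\label{the:zero}
The following results hold.
\begin{enumerate}
\item[(i)] Let $q\geq3$ and $0<\delta<\delta_q$. Then
\[
e_q(n,R,\delta)\leq C\bigl(\ln(1/R)\bigr)^{-1/3}.
\]
The bound is attained by $\A_r$ for some $r\leq q$, and $r=q$ when $q\in\{3,4\}$. Consequently, whenever $M_n\to\infty$ and $\ln M_n=o(n)$,
\begin{equation}\label{eq:main}
\tau_q^\delta(n,M_n)=\frac{n}{1-\delta}+o(n).
\end{equation}
\item[(ii)] If $M_n\to\infty$ and $M_n=o(\ln n)$, then \eqref{eq:main} holds for all $q\geq2$ and $0<\delta<1-1/q$.
\end{enumerate}
\end{theorem}

For example, quaternary codes of positive rate can correct a fraction $\delta<1/2$ of deletions with $\gamma$ cycles per symbol if $\gamma>1/(1-\delta)$. They cannot do so if $\gamma<1/(1-\delta)$.

The range in part (ii) cannot be enlarged, because among any $q+1$ sequences two share a constant subsequence of length at least $n/q$. The range in part (i) cannot be enlarged to all $\delta<1-1/q$, by \cite{GHL}.

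\subsection{Codes of Positive Rate with a Periodic Reference}

\begin{theorem}\label{the:per}
Let $q\geq2$ and $\delta\in(0,1)$, and let $\cS$ be an infinite reference with fixed period $p$. Then
\[
e_{\cS}(n,R,\delta)\geq\frac{c}{\ln^4(1/R)}.
\]
\end{theorem}

For $q=4$ and $\delta<1/2$, Theorems \ref{the:zero} and \ref{the:per} show that the excess of the alternating reference is $(\ln(1/R))^{-\Theta(1)}$.

\subsection{Codes of Positive Rate with an Arbitrary Reference}
For $q\geq4$, let $b_q$ be the least size of a set $F\subseteq\mathbb Z_q$ with $|F\cap(F+d)|\geq2$ for every $d$. We have $b_4=3$ and $b_q\leq q-1$. Moreover, $b_q\leq4\lceil\sqrt q\rceil$. To see this, put $m=\lceil\sqrt q\rceil$ and $F_0=\{0,\ldots,m-1\}\cup\{m,2m,\ldots,m^2\}$. Every residue is a difference of two elements of $F_0$, so we can take $F=F_0\cup(F_0+1)$.

\begin{theorem}\label{the:arb}
The following results hold.
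\begin{enumerate}
\item[(i)] If $q\geq4$ and $0<\delta<1-b_q/q$, then $e_q(n,R,\delta)\leq CR^{1/3}$.
\item[(ii)] There is an absolute constant $\delta_0>0$ such that $e_q(n,R,\delta)\leq CR^{1/2}$ for $q\geq4$ and $0<\delta<\delta_0$.
\item[(iii)] For all $q\geq2$ and $\delta\in(0,1)$, we have $e_q(n,R,\delta)\geq c\sqrt{R/\ln(1/R)}$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) determine the exponent of $R$ for small $\delta$. Comparing part (i) with Theorem \ref{the:per} gives the following separation.

\begin{corollary}
Let $q\geq4$ and $0<\delta<1-b_q/q$. For every sufficiently small fixed $R>0$,
\[
\tau^\delta_{\A_q}(n,\lceil q^{Rn}\rceil)-\tau^\delta_q(n,\lceil q^{Rn}\rceil)=\Omega(n).
\]
In particular, this holds for DNA with $0<\delta<1/4$.
\end{corollary}

\section{Proofs of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{the:zero}}
A \emph{schedule} is a sequence $\bm P=(P_1,P_2,\ldots)$ of subsets of $\Sigma_j$, where $j\leq q$. For an interval $I$, let $w(\bm P_I)$ list the elements of each $P_t$, $t\in I$, in increasing order, one set after another. This sequence can be synthesized in $|I|$ periods of $\A_j$.

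\begin{definition}
A distribution $\pi$ on subsets of $\Sigma_j$ is \emph{$(\rho,\beta)$-admissible}, where $\beta\geq0$, if it contains each symbol with probability $\rho$ and
\begin{equation}\label{eq:adm}
0\leq\rho|P|-\beta\leq|P\cap P'|
\end{equation}
for all $P,P'$ in its support. We write $\alpha\triangleq j\rho^2-\beta=\E[\rho|P|-\beta]$.
\end{definition}

We use two examples.
\begin{enumerate}
\item[(a)] Let $j\geq2$ and $1/j\leq\rho\leq1/(j-1)$. Take $\Sigma_j$ with probability $(j\rho-1)/(j-1)$, and a uniform singleton otherwise. Put $\beta=\rho$. The middle term of \eqref{eq:adm} is $0$ for a singleton and $\rho(j-1)\leq1$ for $\Sigma_j$, so \eqref{eq:adm} holds.

\item[(b)] Let $j=3$ and $2/3\leq\rho\leq1$. Take $\Sigma_3$ with probability $3\rho-2$, and a uniform two-element set otherwise. Put $\beta=3\rho^2/2$, so that $\alpha=\beta$. The middle term lies in $[1/2,2/3]$ when $|P|=2$ and in $[4/3,3/2]$ when $|P|=3$. The right side is at least $1$ and $2$, respectively.
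\end{enumerate}

Partition $[0,1)$ into intervals of lengths $\pi(P)$, and let $\phi$ take the value $P$ on the corresponding interval. For integers $\Lambda\geq2$ and $s\geq1$, define the schedule $\bm P^s$ by
\[
P^s_t\triangleq\phi\bigl(t\Lambda^{-s}\bmod1\bigr).
\]
It has period $\Lambda^s$. In each period, a set $P$ occurs $\pi(P)\Lambda^s+O(1)$ times. Hence, for every function $G$ with values in $[0,q]$ and every interval $J$,
\begin{equation}\label{eq:equi}
\sum_{t\in J}G(P^s_t)=|J|\,\E_\pi[G]+O_q\bigl(|J|/\Lambda+\Lambda^s\bigr).
\end{equation}

\begin{lemma}\label{lem:two}
Let $\pi$ be $(\rho,\beta)$-admissible and let $s>s'\geq1$. For all intervals $I$ and $J$,
\[
\LCS\bigl(w(\bm P^s_I),w(\bm P^{s'}_J)\bigr)\leq\alpha|I|+\beta|J|+O_q\Bigl(\frac{|I|+|J|}{\Lambda}+\Lambda^s\Bigr).
\]
\end{lemma}
\begin{proof}
Fix a matching. Cut $I$ into the maximal intervals $I_1,\ldots,I_m$ on which $\bm P^s$ is constant, so that $m=O_q(|I|/\Lambda^s+1)$. The symbols from $I_i$ are matched inside a minimal, possibly empty, interval $J_i\subseteq J$. Successive nonempty intervals $J_i$ share at most one index, so $\sum_i|J_i|\leq|J|+m$.

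Fix $i$. Let $P$ be the set used on $I_i$, and put $a_i=\rho|P|-\beta$. Cut $J_i$ into the maximal intervals $J_{ih}$ on which $\bm P^{s'}$ has a constant value $P'_h$. There are $m_i=O_q(|J_i|/\Lambda+1)$ of them. As before, they are matched inside intervals $I_{ih}\subseteq I_i$ with $\sum_h|I_{ih}|\leq|I_i|+m_i$.

Only symbols of $P\cap P'_h$ can be matched between $I_{ih}$ and $J_{ih}$. By \eqref{eq:adm}, the number of such pairs is at most
\[
|P\cap P'_h|\min(|I_{ih}|,|J_{ih}|)\leq a_i|I_{ih}|+\bigl(|P\cap P'_h|-a_i\bigr)|J_{ih}|.
\]
The mean of $|P\cap P'|-a_i$ over $P'\sim\pi$ is $\rho|P|-a_i=\beta$. Summing over $h$ and using \eqref{eq:equi}, we see that $I_i$ contributes at most
\[
a_i|I_i|+\beta|J_i|+O_q\bigl(|J_i|/\Lambda+\Lambda^{s'}\bigr).
\]
We now sum over $i$. By \eqref{eq:equi}, $\sum_ia_i|I_i|=\alpha|I|+O_q(|I|/\Lambda+\Lambda^s)$. Moreover, $m\Lambda^{s'}=O_q(|I|/\Lambda+\Lambda^s)$. The lemma follows.
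\end{proof}

When $|I|=|J|$, this is the bound we want. In a concatenated code, however, a matching can traverse the two sequences at different speeds, and it gains from doing so if $\alpha\neq\beta$. We remove this gain by running two schedules on disjoint alphabets, with their scales in opposite orders.

\begin{lemma}\label{lem:inner}
Let $q\geq3$, $1-\delta_q\leq\rho<1$, and $K,\Lambda\geq2$. For some $r\leq q$, with $r=q$ if $q\leq4$, there are schedules $\bm Q^1,\ldots,\bm Q^K$ over $\Sigma_r$ such that
\begin{align*}
|w(\bm Q^s_I)|&=r\rho|I|+O_q\bigl(|I|/\Lambda+\Lambda^K\bigr),\\
\LCS\bigl(w(\bm Q^s_I),w(\bm Q^{s'}_J)\bigr)&\leq\frac{r\rho^2}{2}(|I|+|J|)+O_q\Bigl(\frac{|I|+|J|}{\Lambda}+\Lambda^K\Bigr)
\end{align*}
for all $s\neq s'$ and all intervals $I,J$.
\end{lemma}
\begin{proof}
For $q=3$, use example (b) and take $\bm Q^s=\bm P^s$. For $q\geq4$, use example (a) with $j=\lceil1/\rho\rceil\leq\lfloor q/2\rfloor$. Put $r=2j$ and
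\[
Q^s_t\triangleq P^s_t\cup\bigl(j+P^{K+1-s}_t\bigr).
\]
The length estimate follows from \eqref{eq:equi}.

For $q=3$, the second estimate is Lemma \ref{lem:two}. For $q\geq4$, let $s>s'$ and split a matching according to the two halves of $\Sigma_r$. Up to the stated error, Lemma \ref{lem:two} bounds the lower half by $\alpha|I|+\beta|J|$. The scales are reversed in the upper half, which is therefore bounded by $\beta|I|+\alpha|J|$. Finally, $\alpha+\beta=j\rho^2=r\rho^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:zero}]
For part (i), let $\rho\in[1-\delta_q,1)$ and put
\[
\eps=\bigl(\ln(1/R)\bigr)^{-1/3},\qquad\Lambda=\lceil1/\eps\rceil,\qquad K=\lceil e^4/\eps^2\rceil,\qquad L=\Lambda^{K+1}.
\]
Two independent uniform sequences in $[K]^N$ have a common subsequence of length $m=\lceil\eps N\rceil$ with probability at most
\[
\binom Nm^2K^{-m}\leq\Bigl(\frac{e^2}{\eps^2K}\Bigr)^m\leq e^{-2\eps N}.
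\]
By the union bound, there is an outer code in $[K]^N$ of size $\lfloor e^{\eps N}\rfloor$ whose codewords have pairwise $\LCS$ less than $\eps N$. Replace each symbol $s$ by the inner word $w(\bm Q^s_{[L]})$. The resulting sequences are synthesized by $\A_r$ in $T=rLN$ cycles, and their lengths are $(\rho+O_q(\eps))T$.

Consider a matching between two of them. By Lemma \ref{lem:konig}, the groups that join equal outer symbols contain at most $\eps N\cdot rL=\eps T$ pairs. Each other group spans intervals $I$ and $J$ of periods in two different inner words. The sum of $|I|+|J|$ over these groups is at most $2LN+4N$. By Lemma \ref{lem:inner}, they contain at most
\[
r\rho^2LN+O_q\bigl(LN/\Lambda+N\Lambda^K\bigr)=(\rho^2+O_q(\eps))T
\]
pairs.

The implied constants do not depend on $\rho$ or $\eps$. We may therefore apply Lemma \ref{lem:trim} with $\rho_0=1-\delta_q$, $B=rL$, and a constant $C\geq4$ depending only on $q$. Since $\ln L=O(\eps^{-2}\ln(1/\eps))$ and $\ln(1/R)=\eps^{-3}$, we have $\eps/(rL)>R\ln q$ for small $R$. Thus the code has at least $q^{Rn}$ codewords for large $n$, and the excess is $O_q(\eps)$. Letting $R\to0$ and using Lemma \ref{lem:johnson} gives \eqref{eq:main}.

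For part (ii), fix a small $\eps$ and put $\Lambda=\lceil1/\eps\rceil$. For $\rho\in[1/q,1)$, use example (a) with $j=\lceil1/\rho\rceil$. Take the sequences $w(\bm P^s_{[N]})$ for $s\in[M_n]$, and put $T=jN$. Since $\Lambda^{M_n}=n^{o(1)}$, the following holds for $T\geq n$ and large $n$. By \eqref{eq:equi}, the lengths are $(\rho+O_q(\eps))T$. By Lemma \ref{lem:two}, the pairwise $\LCS$ is at most $(\rho^2+O_q(\eps))T$. Apply Lemma \ref{lem:trim} with $\rho_0=1/q$ and $B=j$, let $\eps\to0$, and use Lemma \ref{lem:johnson}.
\end{proof}

\begin{remark}
At a possibly smaller positive rate, the codes in part (i) can be encoded and decoded in polynomial time, by the method of \cite{BGH}. Two outer codes are needed, both of positive rate, over constant alphabets, and with polynomial-time encoders. The first has pairwise $\LCS$ less than $\eps N$ \cite{GW}. The second is list decodable in polynomial time from $(1-\eps)N$ deletions and $O(N/\eps)$ insertions \cite{HSS}. Encode the message with both, pair the results symbol by symbol, and let $K$ be the size of the product alphabet.

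Distinct inner words have $\LCS$ at most $b=(\rho^2+C\eps)rL$. By \eqref{eq:trim} and $C\geq4$, at least $\eps N$ inner words retain at least $b+2\eps rL$ symbols in the received sequence. Read windows of length $\lfloor b\rfloor+1$ at spacing $\lfloor\eps rL\rfloor$. Label each window by the inner word that contains it as a subsequence, if there is one. That inner word is unique. The $O(N/\eps)$ labels share a subsequence of length at least $\eps N$ with the outer codeword. List decode them, and output the candidate whose encoding contains the received sequence.
\end{remark}

\subsection{Proof of Theorem \ref{the:per}}
A periodic reference allows one strand to be shifted against another by whole periods. We find a scale at which the codewords oscillate and show that local shifts at this scale lengthen a common subsequence.

\begin{proof}[Proof of Theorem \ref{the:per}]
Let $\C$ be a $\delta$-code of size at least $q^{Rn}$ synthesized in $T$ cycles. We may assume that $T\leq2n/(1-\delta)$. Let $L=2^D$ be the least power of two that is at least $R^{-2}$, and put
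\[
v=\frac{p\,\delta(1-\delta)}{6},\qquad\eta=\frac vD,\qquad K=\Bigl\lceil\frac{24p^3}{\eta^2}\Bigr\rceil.
\]
Let $N$ be the least multiple of $KL$ with $pN\geq T$, and put $\rho=n/(pN)$. For large $n$, the bound on $T$ and Lemma \ref{lem:johnson} give $(1-\delta)/3\leq\rho\leq1-\delta/2$. Hence $p\rho(1-\rho)\geq v$. Define
\[
\lambda\triangleq p\rho(1-\delta-\rho).
\]
Since $T/n=1/\rho-o(1)$ and $K=O_\delta(pD^2)$, it suffices to prove that $\lambda\geq\min\{v/4,\,p/(8K^2)\}-o(1)$. Assume that $\lambda<v/4$.

Represent a codeword by $f:[N]\to\{0,1\}^p$, where $f(t)$ records the cycles used in period $t$. Any list of pairs of periods $(t,t')$ that increases strictly in both coordinates gives a common subsequence of length $\sum\langle f(t),f'(t')\rangle$. In the sums below, arguments are read modulo $N$.

We first pass to a subcode. Let $\Pi_\ell$ be the orthogonal projection that replaces a function by its averages on consecutive blocks of length $\ell$. There are at most $(L+1)^{pN/L}$ possibilities for $\Pi_Lf$, and this is at most $q^{Rn/2}$ for small $R$. So $\Pi_Lf$ is the same throughout a subcode of size at least $q^{Rn/2}$. Choose $f,f'$ independently and uniformly from this subcode. Then
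\begin{equation}\label{eq:up}
\E[\LCS]\leq(1-\delta)n+o(n)=N\bigl(p\rho^2+\lambda+o(1)\bigr).
\end{equation}
Put $g=f-\rho\bm1$ and $\bar g=\E[g]$. The entries of $g$ sum to zero, so for every shift $s$,
\[
\E\sum_t\langle f(t),f'(t+s)\rangle=Np\rho^2+\sum_t\langle\bar g(t),\bar g(t+s)\rangle.
\]
Taking $s=0$ and using \eqref{eq:up}, we get $\|\bar g\|^2\leq N(\lambda+o(1))$. The Cauchy--Schwarz inequality then gives, for every $s$,
\begin{equation}\label{eq:base}
\E\sum_t\langle f(t),f'(t+s)\rangle\geq N\bigl(p\rho^2-\lambda-o(1)\bigr).
\end{equation}

We next find the scale. We have $\|g\|^2=Np\rho(1-\rho)\geq Nv$. On the other hand, $\Pi_Lg=\Pi_L\bar g$ has squared norm at most $Nv/2$ for large $n$. The $D$ projections $\Pi_\ell-\Pi_{2\ell}$, for $\ell=1,2,4,\ldots,L/2$, are mutually orthogonal and sum to $\Pi_1-\Pi_L$. So one of them satisfies
\[
\E\|(\Pi_\ell-\Pi_{2\ell})g\|^2\geq\frac{Nv}{2D}.
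\]
Fix this $\ell$, and put $h(t)=f(t+\ell)-f(t)$. Suppose that the two halves of a block of length $2\ell$ have averages $a$ and $a'$. This block contributes $\ell\|a-a'\|^2/2$ to $\|(\Pi_\ell-\Pi_{2\ell})g\|^2$, and its first half contributes $\ell\|a-a'\|^2$ to $\|\Pi_\ell h\|^2$. Therefore,
\begin{equation}\label{eq:energy}
\E\|\Pi_\ell h\|^2\geq\eta N.
\end{equation}

Cut $[N]$ into windows $W$ of length $K\ell$. Let $h_W$ be the restriction of $h$ to $W$, and define $h'$ from $f'$. Put $Y_W=\langle h_W,h'_W\rangle$ and $\Gamma_W=\E[h_Wh_W^{\mathsf T}]$. On one window, $\Pi_\ell$ has rank $pK$. Since $h_W$ and $h'_W$ are independent and identically distributed,
\[
\E[Y_W^2]=\|\Gamma_W\|_F^2\geq\|\Pi_\ell\Gamma_W\Pi_\ell\|_F^2\geq\frac{\bigl(\E\|\Pi_\ell h_W\|^2\bigr)^2}{pK},
\]
where $\|\cdot\|_F$ is the Frobenius norm. By \eqref{eq:energy} and convexity, the average of $\E[Y_W^2]$ over the windows is at least $\eta^2K\ell^2/p\geq24p^2\ell^2$.

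Define
\[
Z_W(s)=\sum_{t\in W}\langle f(t),f'(t+s)\rangle,\qquad\Delta_W^\pm=Z_W(\pm\ell)-Z_W(0).
\]
Translating $W$ by $\ell$ changes $Z_W(s)$ by at most $p\ell$. Expanding $Y_W$ therefore gives
\[
|Y_W|\leq|\Delta^+_W|+|\Delta^-_W|+2p\ell.
\]
So, for one choice of sign, which we now fix and omit, the average of $\E[\Delta_W^2]$ is at least $2p^2\ell^2$. Since $|\Delta_W|\leq pK\ell$, we have
\[
(|\Delta_W|-p\ell)_+\geq\frac{\Delta_W^2-p^2\ell^2}{2pK\ell}.
\]
Summing over the $N/(K\ell)$ windows gives
\begin{equation}\label{eq:gain}
\E\sum_W(|\Delta_W|-p\ell)_+\geq\frac{pN}{2K^2}.
\end{equation}

It remains to construct the matching. Let $s_0,s_1$ be the shifts $0$ and $\pm\ell$, in either order, with the sign fixed above. In each window $W$, we use one of two options. The first pairs $t$ with $t+s_0$. The second pairs $t$ with $t+s_1$ and omits the $\ell$ values of $t$ for which $t+s_1\notin W+s_0$. In both cases the partners lie in $W+s_0$, so the choices in different windows are compatible. At most $\ell$ partners lie outside $[N]$, and we omit those pairs too. Hence
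\[
\LCS\geq\sum_W\Bigl[Z_W(s_0)+\bigl(Z_W(s_1)-Z_W(s_0)-p\ell\bigr)_+\Bigr]-p\ell.
\]
Average this over the two orders and take expectations. From \eqref{eq:base} and \eqref{eq:gain}, we obtain
\[
\E[\LCS]\geq N\Bigl(p\rho^2-\lambda+\frac{p}{4K^2}-o(1)\Bigr).
\]
Comparison with \eqref{eq:up} gives $\lambda\geq p/(8K^2)-o(1)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{the:arb}}
We now place the separated scales in the reference itself, so that every codeword can use the same scales. Put $\eta=1/(q(2q+1))$, and take an $\eta$-rigid sequence $\bm z\in[K]^N$ from Lemma \ref{lem:sync}(i). Here $K$ depends only on $q$. For $k\in[K]$, put $\ell_k=(2q)^k$. For a multiple $L$ of $\ell_K$, define
\[
\cS^{(k)}\triangleq\bigl(0^{\ell_k}1^{\ell_k}\cdots(q-1)^{\ell_k}\bigr)^{L/\ell_k},\qquad\cS\triangleq\cS^{(z_1)}\cdots\cS^{(z_N)}.
\]
Each block has length $qL$. For sets $P_1,\ldots,P_N\subseteq\Sigma_q$, let $u(\bm P)$ be the subsequence of $\cS$ that keeps the symbols of $P_i$ in block $i$.

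\begin{lemma}\label{lem:embed}
If $\kappa_i\triangleq|P_i\cap P'_i|\geq2$ for every $i$, then
\[
\LCS\bigl(u(\bm P),u(\bm P')\bigr)\leq L\sum_{i=1}^N\kappa_i+2q\ell_KN.
\]
\end{lemma}
\begin{proof}
View a matching as one between two copies of $\cS$. In each copy, give every position of block $i$ the weight $\kappa_i/(2q)\geq1/q$. The total weight is $L\sum_i\kappa_i$. Each group spans an interval in each copy, and the intervals of different groups are disjoint. Consider a group $(i,j)$ with $m$ pairs whose intervals have lengths $a$ and $b$.

Suppose first that $i=j$. Only symbols of $P_i\cap P'_i$ are matched. Each of them occurs at most $a/q+\ell_K$ times in the first interval and at most $b/q+\ell_K$ times in the second. Hence
\[
m\leq\frac{\kappa_i}{2q}(a+b)+q\ell_K.
\]

Suppose next that $z_i\neq z_j$, say $z_i>z_j$. The first interval meets at most $a/\ell_{z_i}+2$ runs. A run matched inside a subinterval of length $b'$ contributes at most $b'/q+\ell_{z_j}$ pairs. So $m\leq b/q+a/(2q)+2\ell_K$. Multiplying by $q$ and adding $m/2\leq a/2$, we obtain
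\[
m\leq\frac{a+b}{q+1/2}+q\ell_K.
\]

Apart from the term $q\ell_K$, each of these groups is paid for by the weight of its own intervals. It remains to pay for the groups with $i\neq j$ and $z_i=z_j$.

Call a maximal run of consecutive groups with $i\neq j$ an \emph{excursion}. Let $I$ be the smallest interval that contains all block indices of an excursion. By monotonicity, no interior index $i$ of $I$ has a group $(i,i)$, and different excursions have disjoint interiors. Thus every interior index still has unused weight at least
\[
2qL\Bigl(\frac1q-\frac1{q+1/2}\Bigr)=\frac{2L}{2q+1}.
\]
Suppose that the excursion contains a group with $z_i=z_j$. Rigidity gives $|I|\geq1/\eta>4$, so $I$ has at least $|I|/2$ interior indices. By rigidity and Lemma \ref{lem:konig}, all such groups in the excursion contain at most $\eta|I|\,qL=|I|L/(2q+1)$ pairs. The unused weight covers them. Since there are at most $2N$ groups, the lemma follows.
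\end{proof}

When few symbols are skipped, the additive error can be avoided. Let $\eta_0$ be as in Lemma \ref{lem:sync}(ii), and put $g=\lceil4/(1-\eta_0)\rceil$. Call a set of positions \emph{sparse} if any two of its elements differ by more than $g$.

\begin{lemma}\label{lem:exact}
Let $\cS\in\Sigma_4^T$ be as in Lemma \ref{lem:sync}(ii), and let $H,H'\subseteq[T]$ be sparse. The sequences obtained from $\cS$ by deleting $H$ and $H'$, respectively, have $\LCS$ equal to $T-|H\cup H'|$.
\end{lemma}
\begin{proof}
The lower bound is immediate. For the upper bound, view a matching as one of $\cS$ with itself. Remove from $[T]$ each $i$ for which $(i,i)$ is a pair. Every other pair lies inside one of the maximal intervals $I$ that remain. We show that $I$ contains at most $|I\setminus(H\cup H')|$ pairs.

If $|I|>g$, then each of $H,H'$ has at most $2|I|/g$ elements in $I$. So $|I\setminus(H\cup H')|\geq\eta_0|I|$, and rigidity applies.

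If $|I|\leq g$, then each of $H,H'$ has at most one element in $I$. The claim is clear unless these elements exist and are distinct. In that case, $|I|-1$ pairs would mean that two different single deletions from $\cS_I$ give the same sequence. This would force two equal adjacent symbols, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:arb}]
For part (i), let $F$ attain $b_q$ and let $\rho\in[b_q/q,1)$. Form a random set by taking a uniform translate of $F$ and adding each other symbol independently with probability $(q\rho-b_q)/(q-b_q)$. Each symbol is present with probability $\rho$, and any two outcomes share at least two symbols.

Choose $M=\lfloor e^{\eps^2N}\rfloor$ sequences $\bm P$, each consisting of $N$ such sets, all independently. By Hoeffding's inequality, each of the events
\[
\sum_i|P_i|<(\rho-\eps)qN,\qquad\sum_i|P_i\cap P'_i|>(\rho^2+\eps)qN
\]
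has probability at most $e^{-2\eps^2N}$. For $M\geq2$ there are fewer than $M^2$ such events, so some choice avoids them all. Take $L=\ell_K\lceil1/\eps\rceil$ and $T=qLN$. The sequences $u(\bm P)$ have length at least $(\rho-\eps)T$. By Lemma \ref{lem:embed}, their pairwise $\LCS$ is at most $(\rho^2+3\eps)T$.

Apply Lemma \ref{lem:trim} with $\rho_0=b_q/q$, $C=3$, and $B=qL$. We obtain excess $O_q(\eps)$ with $\ln M=\Omega_q(\eps^3n)$. Taking $\eps$ to be a large constant multiple of $R^{1/3}$ proves part (i).

For part (ii), put $\delta_0=1/(2g+1)$. Let $U_{1-g},\ldots,U_{T+g}$ be independent and uniform on $[0,1]$. Place $i\in[T]$ in $H$ if $U_i\leq\theta$ and $U_i<U_{i'}$ whenever $0<|i'-i|\leq g$. The set $H$ is sparse. As $\theta$ goes from $0$ to $1$, the probability that $i\in H$ increases continuously from $0$ to $\delta_0$. So for any $\rho\in[1-\delta_0,1)$, we can make this probability $1-\rho$.

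For independent copies $H,H'$, the means of $T-|H|$ and $T-|H\cup H'|$ are $\rho T$ and $\rho^2T$. Changing one underlying variable changes either quantity by at most $2g+1$. By the bounded differences inequality, a deviation of $\eps T$ has probability $e^{-\Omega(\eps^2T)}$. The union bound and Lemma \ref{lem:exact} give $e^{\Omega(\eps^2T)}$ subsequences of length at least $(\rho-\eps)T$ with pairwise $\LCS$ at most $(\rho^2+\eps)T$. Apply Lemma \ref{lem:trim} with $\rho_0=1-\delta_0$ and $C=B=1$, and take $\eps$ to be a large constant multiple of $R^{1/2}$.

For part (iii), fix $\eps\in(0,\delta/2)$. Suppose that a $\delta$-code of size at least $q^{Rn}$ is synthesized within $T=\lfloor(1/(1-\delta)+\eps)n\rfloor$ cycles. Put $\rho=n/T$, so that $1-\delta-\eps\leq\rho\leq1-\delta$ for large $n$. For each codeword, subtract $\rho\bm1$ from the indicator vector of its cycles. These vectors have squared norm $(1-\rho)n$ and pairwise inner products at most $(1-\delta-\rho)n$. After normalization, the inner products are at most $\eps/\delta$. Lemma \ref{lem:kl} gives $R=O_{q,\delta}(\eps^2\ln(1/\eps))$. For small $R$, this fails when $\eps$ is a sufficiently small constant multiple of $\sqrt{R/\ln(1/R)}$, which proves part (iii).
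\end{proof}

\section{Conclusion}\label{sec:con}
For $q\geq3$ and $0<\delta<\delta_q$, we determined the leading term of the minimum synthesis time of large codes of vanishing rate that correct $\delta n$ deletions. It is $n/(1-\delta)$, the value that Johnson's bound gives for constant-weight codes. For DNA, the alternating reference attains this value for every $\delta<1/2$. For $\delta<1/4$ and every sufficiently small positive rate, a reference built from synchronization strings is faster by a linear number of cycles.

Our results do not determine the limiting time of positive-rate codes for $\delta\geq\delta_q$. For DNA, such codes exist at least up to $\delta<2/3$ \cite{BGH}, so the next open range is $1/2\leq\delta<2/3$. It is also open whether the excess is $R^{1/2+o(1)}$ throughout the range of Theorem \ref{the:arb}(i), and whether the alternating reference remains suboptimal at high rates.

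\end{document}
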